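# CONVERGENT HOMOTOPIES WITH UNBOUNDED ZERO SETS FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson, Bixler, and Poore proved that their homotopy $\Psi_a$ solves the linear complementarity problem when the matrix is strictly semimonotone, for almost all sufficiently small starting points $a>0$. Here the same map is shown to converge, along a curve of finite length and from almost all $a>0$, under a sign condition at the nonpositive Pareto eigenvalues of the matrix. The proof uses the orientation of the zero curve and allows the zero set to be unbounded. The condition holds on an open set of matrices of LCP degree two, and for a matrix on which Lemke's algorithm fails, for some right-hand side, with every positive covering vector. For almost every matrix it is necessary and sufficient for all zero curves to be bounded in the positive direction. With one additional unknown, $\Psi_a$ extends to an explicit homotopy whose zero curve, from almost every $a>0$, reaches a solution of any solvable problem. A variant does so from every starting point. These last two maps may search exponentially many complementary cones.

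**Key words.** linear complementarity problem, probability-one homotopy, orientation, Pareto eigenvalue, global convergence

**AMS subject classifications.** 65H10, 65H20, 90C33

## 1. Introduction

For a real $n\times n$ matrix $M$ and a real $n$-vector $q$, the linear complementarity problem (LCP) $(q,M)$ asks for a vector $z$ with
$$z\geqq0,\qquad w=Mz+q\geqq0,\qquad w^tz=0 .$$
Starting from Mangasarian's equations [17], Watson, Bixler, and Poore [21] introduced the homotopy map $\Psi_a$ with components
$$-\lambda|w_i-z_i|^3+\lambda w_i^3+z_i^3-(1-\lambda)a_i^3,\qquad i=1,\dots,n .$$
Their main result [21, Theorem 6.5] assumes that $M$ is strictly semimonotone. It gives a $\delta>0$ such that, for almost all $a>0$ with $\|a\|_\infty<\delta$, the zero curve from $(0,a)$ reaches a solution at $\lambda=1$.

Later work has produced other maps and weaker hypotheses. Kojima, Megiddo, and Noma [15] and Zhao and Li [22] studied trajectories for $P_0$ problems. Billups and Watson [4] and Ahuja, Watson, and Billups [2] treated mixed complementarity problems. Dutta, Das, and Jana [10] review homotopies for positive semidefinite, $P$-, $P_*$-, and $N$-matrices, and propose one whose limit is a Karush–Kuhn–Tucker point that need not solve the LCP. Among pivoting methods, Lemke's algorithm [16] processes Eaves's class $L$ [11], which contains the sufficient matrices [1].

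The usual convergence proof for a smooth homotopy bounds its whole zero set. If such a bound holds for the family $\Psi_a$, $0\leqq\lambda\leqq1$, then Mangasarian's map has degree one. But only the curve that is being followed needs to be bounded. We give two ways to exploit this.

The first concerns $\Psi_a$ itself. Its zero set can be unbounded only along Pareto eigenvectors [19] of $M$ with nonpositive eigenvalues. We show that the derivative of a characteristic polynomial tells whether the curves there run toward infinity or come from it. The curve from $(0,a)$ cannot escape along a direction of the second kind. This yields Theorem 4.2, which contains the theorem of [21], removes the bound on $a$, and covers matrices of degree two.

Orientation of paths is classical [3], [12]. The closest precedent known to us is Todd [20], who used it to enlarge the class processed by Lemke's algorithm. Our spectral criterion involves no covering vector, and Example 5.2 satisfies it although no positive covering vector works for all $q$. The use of escaping sequences to prove existence is also standard; see [14].

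The second way is to add one unknown $s$ so that every solution, without being known, creates a hyperplane $s=s^*$ that the curve cannot cross. This removes all hypotheses on $M$ (Theorems 6.3 and 6.4). Single paths through all solutions of a nonlinear system were studied by Diener [8], and the hardness results of [13] show that one homotopy path can simulate an exhaustive computation. What is offered here is a closed formula in the real data $(q,M)$ that extends $\Psi_a$. We know of no earlier such map that reaches a solution of every solvable LCP along a single real curve.

Section 2 collects preliminaries, §3 analyzes $\Psi_a$ near infinity, §4 proves the convergence theorem and a converse, §5 gives examples, §6 treats arbitrary matrices, and §7 concludes.

## 2. Preliminaries

We write $E^n$ for real $n$-space, $e$ for the vector of ones, $S(v)$ for the support of $v$, and $x^-=\max\{0,-x\}$. Vector inequalities are componentwise. The $i$th row of $A$ is $A_{i\cdot}$, and $A_{JJ}$ is the principal submatrix indexed by $J$. Throughout, $w=Mz+q$.

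The matrix $M$ is *semimonotone* if every nonzero $x\geqq0$ has an index $k\in S(x)$ with $(Mx)_k\geqq0$, and *strictly semimonotone* if this inequality can be taken strict. It is *copositive* if $x^tMx\geqq0$ for $x\geqq0$. It is an *$R_0$-matrix* if $(0,M)$ has only the zero solution, and a *$Q$-matrix* if $(q,M)$ is solvable for all $q$. It belongs to $L$ if it is semimonotone and, for each nonzero solution $v$ of $(0,M)$, there are nonnegative diagonal matrices $D_1,D_2$ with $D_2v\ne0$ and $(D_1M+M^tD_2)v=0$. The problem $(q,M)$ is *feasible* if $w\geqq0$ for some $z\geqq0$.

The *degree* of an $R_0$-matrix is the sum of $\operatorname{sign}\det M_{S(z)S(z)}$ over the solutions $z$ of $(q,M)$, for any $q$ at which these minors are nonzero and all solutions satisfy $z+w>0$. It is locally constant in $M$, equals one for semimonotone $R_0$-matrices, and changes at most in sign under principal pivoting. A matrix of nonzero degree is a $Q$-matrix. See [7, Chapter 6] for these facts, which are used only in the examples.

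A map is *transversal to zero* if its Jacobian matrix has full row rank at each of its zeros. The first lemma is the parametrized Sard theorem [5].

**LEMMA 2.1.** *Let $U\subset E^m$ be open, and let $F:U\times(0,1)\times E^N\to E^N$ be $C^2$ and transversal to zero. Then $F(a,\cdot,\cdot)$ is transversal to zero for almost all $a\in U$.*

**LEMMA 2.2.** *Let $F:E\times E^N\to E^N$ be $C^2$, semialgebraic on each bounded box, and transversal to zero on $(0,1)\times E^N$. Suppose that $F(0,\cdot)$ has exactly one zero $x^0$, with $D_xF(0,x^0)$ nonsingular. Then the component $\gamma$ of $(0,x^0)$ in $F^{-1}(0)\cap([0,1)\times E^N)$ is a smooth half-open arc. If $\gamma$ is bounded, it has finite length and converges to a zero $(1,\bar x)$ of $F$.*

*Proof.* By the implicit function theorem, $\gamma$ is a connected one-dimensional manifold with exactly one boundary point, hence a half-open arc. If it is bounded, it is a component of a semialgebraic set and so is semialgebraic. By cell decomposition and the monotonicity theorem [9], it consists of finitely many points and arcs on which each coordinate is monotone. It therefore has finite length and a limit at its open end. If the limit had $\lambda<1$, it would belong to $\gamma$, which is closed in $[0,1)\times E^N$. Then $\gamma$ would be compact, which is impossible. □

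We orient zero curves in the standard way [3]. Order the columns of the Jacobian matrix as $DF=(D_xF,\ D_\lambda F)$. At a zero where $DF$ has full rank, the *positive* unit tangent $T=(\dot x,\dot\lambda)$ is determined by
$$DF\,T=0,\qquad \det\begin{pmatrix}DF\\ T^t\end{pmatrix}>0 .$$
It varies continuously along the curve. For any row vector $\ell$, the vector $\ell-(\ell T)T^t$ lies in the row space of $DF$. Hence
$$\operatorname{sign}(\ell T)=\operatorname{sign}\det\begin{pmatrix}DF\\ \ell\end{pmatrix}.\tag{2.1}$$
In particular, $\dot\lambda$ has the sign of $\det D_xF$.

## 3. The zero set near infinity

Fix $M$, $q$, and $a>0$. Put
$$\varphi(x,y)=x^3+y^3-|y-x|^3,\qquad G(\lambda,x,y)=\lambda\varphi(x,y)+(1-\lambda)x^3 .$$
These functions are $C^2$ and homogeneous of degree three in $(x,y)$, and
$$\Psi_a(\lambda,z)_i=G(\lambda,z_i,w_i)-(1-\lambda)a_i^3 .$$
Expanding the cube gives
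$$\varphi(x,y)=\begin{cases}y\,(3x^2-3xy+2y^2),&y\leqq x,\\ x\,(3y^2-3xy+2x^2),&y\geqq x.\end{cases}\tag{3.1}$$
Both quadratic factors are positive definite, so $\varphi$ has the sign of $\min\{x,y\}$. Thus the zeros of $H(z)=\Psi_a(1,z)$ are exactly the solutions of $(q,M)$. It also follows from (3.1) that $\varphi_y>0$ when $x>0$.

Let $P(\epsilon)=3\epsilon+3\epsilon^2+2\epsilon^3$. For $0<\lambda\leqq1$, let $\epsilon(\lambda)$ be the nonnegative solution of $P(\epsilon)=(1-\lambda)/\lambda$. This is a bijection from $(0,1]$ onto $[0,\infty)$, and $\epsilon(1)=0$.

**LEMMA 3.1.** *Let $0<\lambda\leqq1$, $\epsilon=\epsilon(\lambda)$, and $x\geqq0$. Evaluate $G$ and its derivatives at $(\lambda,x,y)$.*

(a) *$G\geqq0$ if and only if $y+\epsilon x\geqq0$. Moreover, $G=0$ if and only if $y+\epsilon x\geqq0$ and $x(y+\epsilon x)=0$.*

(b) *If $x>0$ and $y=-\epsilon x$, then $G_y=\lambda P'(\epsilon)x^2$, $G_x=\epsilon G_y$, and $G_\lambda=-x^3/\lambda$. If $x=0<y$, then $G_x=3\lambda y^2$ and $G_y=G_\lambda=0$.*

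(c) *If $(x,y)\ne0$ and $y+\epsilon x\geqq0$, then $G_y$ and $G_x-\epsilon G_y$ are nonnegative and not both zero.*

*Proof.* For $x>0$, $G$ is strictly increasing in $y$, and it vanishes at $y=-\epsilon x$ because $\varphi(1,-\epsilon)=-P(\epsilon)$. For $x=0$, $G=-2\lambda(y^-)^3$. This proves (a). Part (b) follows by differentiating (3.1).

In (c), the case $x=0$ is covered by (b). Otherwise we may take $x=1$, and then $G_y>0$. From (3.1),
$$\frac{G_x-\epsilon G_y}{3\lambda}=\begin{cases}2y-y^2+P(\epsilon)-\epsilon(1-2y+2y^2),&-\epsilon\leqq y\leqq1,\\ (y-1-\epsilon)^2+1+P(\epsilon)-\epsilon-\epsilon^2,&y\geqq1.\end{cases}$$
The second expression is positive. The first is concave in $y$, zero at $y=-\epsilon$, and positive at $y=1$. □

Call $(\epsilon,v)$ an *escape pair* of $M$ if
$$\epsilon\geqq0,\qquad v\geqq0,\qquad e^tv=1,\qquad u:=(M+\epsilon I)v\geqq0,\qquad u^tv=0 .$$
In the terminology of [19], $-\epsilon$ is a nonpositive Pareto eigenvalue of $M$ with eigenvector $v$.

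Consider a sequence of zeros $(\lambda,z)$ of $\Psi_a$ with $0\leqq\lambda<1$; we suppress the sequence index. Write $\nu=e^tz$. The sequence *tends to* $(\epsilon,v)$ if $\nu\to\infty$, $z/\nu\to v$, and $\lambda\to\bar\lambda>0$ with $\epsilon(\bar\lambda)=\epsilon$.

**LEMMA 3.2.** *Every zero of $\Psi_a$ with $0\leqq\lambda<1$ has $z>0$. Every unbounded sequence of such zeros has a subsequence tending to an escape pair.*

*Proof.* If $z_i\leqq0$, then $\varphi(z_i,w_i)\leqq0$ and $z_i^3<a_i^3$, so the $i$th component of $\Psi_a$ is negative.

Given an unbounded sequence, pass to a subsequence with $\nu\to\infty$, $z/\nu\to v$, and $\lambda\to\bar\lambda$. Dividing the equations by $\nu^3$ gives $G(\bar\lambda,v_i,(Mv)_i)=0$ for all $i$. Since $v\ne0$, we have $\bar\lambda\ne0$. Now apply Lemma 3.1(a). □

For nonempty $J\subset\{1,\dots,n\}$, let
$$p_J(x)=\det(M+xI)_{JJ}.$$
A set $J$ is *admissible* for an escape pair if $S(v)\subset J$ and $J\cap S(u)=\emptyset$. For such a set, $(M+\epsilon I)_{JJ}v_J=0$, so $p_J(\epsilon)=0$. If $u+v>0$, then $S(v)$ is the only admissible set.

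**DEFINITION 3.3.** An escape pair $(\epsilon,v)$ is

- *inward* if $p_J'(\epsilon)<0$ for every admissible $J$, and either $\epsilon>0$ or $u+v>0$;
- *outward* if $p_J'(\epsilon)>0$ for every admissible $J$, and either $\epsilon>0$ or $u+v>0$;
- *blocked by $q$* if $\epsilon=0$ and there is a nonzero $y\geqq0$ such that $S(y)\subset S(v)$, $q^ty\geqq0$, and $(M^ty)_j\geqq0$ whenever $(Mv)_j=0$.

The third notion is modeled on the ray termination arguments of Lemke and Eaves [11], [16]. The first two govern the sign of
$$\Delta(\lambda,z)=\det\begin{pmatrix}D_z\Psi_a&D_\lambda\Psi_a\\ e^t&0\end{pmatrix}.$$
By (2.1), this is the sign of $\dot\nu$ along a positively directed zero curve.

**LEMMA 3.4.** *No sequence of zeros tends to a pair blocked by $q$.*

*Proof.* Suppose that one does. Then $\tau=(1-\lambda)/\lambda$ is positive and tends to zero, and
$$\varphi(z_i,w_i)=\tau(a_i^3-z_i^3).$$
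For $i\in S(v)$ we have $z_i\to\infty$ and $w_i/z_i\to0$. Divide the equation by $z_i^3$ and use $\varphi(1,\eta)=3\eta(1+o(1))$ as $\eta\to0$. This gives $w_i=-\tau z_i(1+o(1))/3$. Therefore
$$\frac{y^tw}{\tau\nu}\to-\frac{y^tv}{3}<0 .\tag{3.2}$$

If $(Mv)_j>0$, then $w_j/\nu\to(Mv)_j$ and $z_j/\nu\to0$. By (3.1), eventually $3z_jw_j(w_j-z_j)\leqq\tau a_j^3$, so $z_j=O(\tau/\nu^2)$. For all other $j$ we have $(M^ty)_jz_j\geqq0$. Hence, for some constant $K$,
$$y^tw=q^ty+(M^ty)^tz\geqq-K\tau/\nu^2,$$
which contradicts (3.2). □

**LEMMA 3.5.** *Along a sequence of zeros tending to an inward pair, eventually $\Delta<0$. Along a sequence tending to an outward pair, eventually $\Delta>0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence on which the claim holds. Let $(\epsilon,v)$ be the pair, and put
$$A=M+\epsilon I,\qquad c=\frac1{\bar\lambda^2P'(\epsilon)}>0 .$$
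At a zero with $\lambda>0$, the $i$th row of $D\Psi_a$ is
$$\Bigl(G_yM_{i\cdot}+G_xI_{i\cdot},\ \ \frac{a_i^3-z_i^3}{\lambda}\Bigr),$$
where the derivatives of $G$ are taken at $(\lambda,z_i,w_i)$. Divide the last column by $\nu$. We now scale each of these rows by a positive number and find its limit. None of these operations changes the sign of $\Delta$.

*Case 1: $v_i>0$.* Divide the row by $\nu^2\bar\lambda P'(\epsilon)v_i^2$. By homogeneity and Lemma 3.1(b), it tends to $(A_{i\cdot},\,-cv_i)$.

*Case 2: $u_i>0$.* Divide the row by $3\nu^2\bar\lambda u_i^2$. By Lemma 3.1(b), it tends to $(I_{i\cdot},\,0)$.

*Case 3: $u_i=v_i=0$.* By Definition 3.3, $\epsilon>0$, so $\bar\lambda<1$. Let $m=\|(z_i,w_i)\|_2$. Then $m/\nu\to0$. Also $m$ is bounded away from zero, because $G(\lambda,z_i,w_i)\to(1-\bar\lambda)a_i^3>0$. Pass to a subsequence on which $(z_i,w_i)/m$ tends to a unit vector $(x,y)$. Then $x\geqq0$ and $G(\bar\lambda,x,y)\geqq0$.

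Divide the row by $m^2$. Its last entry is at most $a_i^3/(\lambda m^2\nu)+m/(\lambda\nu)$ in absolute value, and so tends to zero. The rest of the row tends to
$$G_yA_{i\cdot}+(G_x-\epsilon G_y)I_{i\cdot},$$
with derivatives at $(\bar\lambda,x,y)$. By Lemma 3.1(a) and (c), one more positive scaling makes the limit row a convex combination of $(A_{i\cdot},\,-cv_i)$ and $(I_{i\cdot},\,0)$. Here we have used $v_i=0$.

The determinant is linear in each row. Thus the scaled determinants tend to a convex combination of the numbers $\det B_J$ with $J$ admissible. The matrix $B_J$ has rows $(A_{i\cdot},-cv_i)$ for $i\in J$, rows $(I_{i\cdot},0)$ for $i\notin J$, and last row $(e^t,0)$. Expanding along the rows outside $J$ gives
$$\det B_J=\det\begin{pmatrix}A_{JJ}&-cv_J\\ e_J^t&0\end{pmatrix}=c\,e_J^t\operatorname{adj}(A_{JJ})\,v_J .$$
Since $(A_{JJ}+\xi I)v_J=\xi v_J$, we have
$$\operatorname{adj}(A_{JJ}+\xi I)\,v_J=\frac{p_J(\epsilon+\xi)}{\xi}\,v_J\qquad(\xi\ne0).$$
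Letting $\xi\to0$ and using $e_J^tv_J=1$, we obtain
$$\det B_J=c\,p_J'(\epsilon).\tag{3.3}$$
These numbers are all negative for an inward pair and all positive for an outward pair. □

## 4. Global convergence of $\Psi_a$

Say that $\Psi_a$ is *forward bounded* if every zero curve in $0\leqq\lambda<1$ along which $D\Psi_a$ has full rank stays bounded when it is followed in the positive direction from any of its points.

**LEMMA 4.1.** *If every escape pair of $M$ is inward or blocked by $q$, then $\Psi_a$ is forward bounded for every $a>0$.*

*Proof.* Suppose that a positively directed curve is unbounded. Since $z>0$, the function $\nu$ is unbounded on it. For each large integer $k$, take the first point at which $\nu=k$. There $\dot\nu\geqq0$, so $\Delta\geqq0$.

By Lemma 3.2, a subsequence of these points tends to an escape pair. The pair is not blocked, by Lemma 3.4, and it is not inward, by Lemma 3.5. This contradicts the hypothesis. □

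**THEOREM 4.2.** *Suppose that every escape pair of $M$ is inward or blocked by $q$. Then for almost all $a>0$ the map $\Psi_a$ has a zero curve $\gamma$ starting at $(0,a)$, with $D\Psi_a$ of full rank along $\gamma$ for $0\leqq\lambda<1$. The curve has finite arc length and converges to a point $(1,\bar z)$, where $\bar z$ solves $(q,M)$.*

*Proof.* The derivative of $\Psi_a$ with respect to $a$ is $-3(1-\lambda)\operatorname{diag}(a_i^2)$, which is nonsingular for $\lambda<1$. By Lemma 2.1, $\Psi_a$ is transversal to zero on $(0,1)\times E^n$ for almost all $a>0$.

The only zero at $\lambda=0$ is $z=a$, and $D_z\Psi_a(0,a)=3\operatorname{diag}(a_i^2)$ has positive determinant. So Lemma 2.2 supplies the arc $\gamma$, and by (2.1) the direction leading away from $(0,a)$ is the positive one. Lemma 4.1 shows that $\gamma$ is bounded, and Lemma 2.2 completes the proof. □

**COROLLARY 4.3.** *The conclusion of Theorem 4.2 holds in each of the following cases:*

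(a) *$M+\epsilon I$ is an $R_0$-matrix for all $\epsilon\geqq0$, and $q$ is arbitrary;*

(b) *all escape pairs of $M$ are inward, and $q$ is arbitrary;*

(c) *$M\in L$, and $(q,M)$ is feasible;*

(d) *$M$ is copositive, and $q^tv\geqq0$ for every solution $v$ of $(0,M)$.*

*Proof.* In (a) there are no escape pairs, and (b) is immediate. In (c) and (d) the matrix is semimonotone. An escape pair has $(Mv)_i=-\epsilon v_i$ on $S(v)$, so $\epsilon=0$ and $v$ solves $(0,M)$. We show that the pair is blocked.

In (c), take $y=D_2v$. Then $M^ty=-D_1Mv$ is nonpositive and vanishes wherever $Mv$ does. For a feasible $z$ we get $q^ty\geqq y^t(Mz+q)\geqq0$.

In (d), take $y=v$. Since $v$ minimizes $x^tMx$ on the nonnegative orthant, $(M+M^t)v\geqq0$. Hence $(M^tv)_j\geqq0$ whenever $(Mv)_j=0$. □

A strictly semimonotone matrix has no escape pairs, so case (a) already contains Theorem 6.5 of [21]. Solvability in cases (a), (c), and (d) is classical [7], [11], [14]; what is added there is convergence of $\Psi_a$. Case (b) is the one that goes beyond degree one. We next show that its hypothesis is generically exact for forward boundedness.

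**PROPOSITION 4.4.** *Let $(\epsilon,v)$ be an escape pair with $\epsilon>0$, $u+v>0$, and $p_{S(v)}'(\epsilon)\ne0$. Then for every $q$ and every $a>0$ the map $\Psi_a$ has an unbounded zero curve in $0<\lambda<1$, along which $D\Psi_a$ has full rank. Its positive direction leads to infinity if the pair is outward, and comes from infinity if the pair is inward.*

*Proof.* Choose $\bar\lambda\in(0,1)$ with $\epsilon(\bar\lambda)=\epsilon$, and consider the system
$$G\bigl(\lambda,x_i,(Mx)_i+rq_i\bigr)=(1-\lambda)r^3a_i^3\quad(i=1,\dots,n),\qquad e^tx=1 .$$
It holds at $(x,\lambda,r)=(v,\bar\lambda,0)$. By Lemma 3.1(b), its Jacobian matrix with respect to $(x,\lambda)$ at this point is $B_{S(v)}$, up to positive row factors. This matrix is nonsingular by (3.3).

The implicit function theorem gives a smooth solution $(x(r),\lambda(r))$ for small $r$. For $r>0$, homogeneity shows that $(\lambda(r),x(r)/r)$ is a zero of $\Psi_a$ with $\nu=1/r$. These zeros tend to $(\epsilon,v)$ as $r\downarrow0$. For small $r$, Lemma 3.5 gives $\Delta\ne0$, hence full rank, and also the asserted sign of $\dot\nu$. □

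**THEOREM 4.5.** *For almost every $n\times n$ matrix $M$ the following are equivalent:*

(a) *all escape pairs of $M$ are inward;*

(b) *$\Psi_a$ is forward bounded for all $q$ and all $a>0$;*

(c) *$\Psi_a$ is forward bounded for some $q$ and some $a>0$.*

*Proof.* Outside a proper algebraic set, every $M_{JJ}$ is nonsingular and has distinct eigenvalues. Such a submatrix has finitely many real eigendirections. For $i\notin J$, the rows $(M_{ij})_{j\in J}$ orthogonal to one of them form a null set.

By Fubini's theorem, for almost every $M$ all escape pairs therefore satisfy $\epsilon>0$, $u+v>0$, and $p'_{S(v)}(\epsilon)\ne0$. Each pair is then inward or outward. Lemma 4.1 shows that (a) implies (b), and (b) trivially implies (c). Proposition 4.4 shows that (c) implies (a). □

Theorem 4.5 concerns all zero curves. It does not assert that an outward pair attracts the particular curve starting at $(0,a)$.

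## 5. Examples

**Example 5.1.** For $b\geqq5$, let
$$N_b=\begin{pmatrix}-1&2&2\\-2&3&b\\-2&b&3\end{pmatrix}.$$
The negative diagonal entry shows that $N_b$ is not semimonotone.

We determine its escape pairs. The support $\{1\}$ would give $u_2<0$, and a support within $\{2,3\}$ would give $u^tv>0$. The supports $\{1,2\}$ and $\{1,3\}$ are excluded because $p_J(x)=(x+1)^2$ for these sets. Hence $v>0$, and the first row forces $\epsilon<1$. Now
$$\det(N_b+xI)=(x+3-b)\bigl(x^2+(2+b)x+5-b\bigr).$$
The quadratic factor has exactly one nonnegative root $\epsilon_0$, and $\epsilon_0<1$. So there is exactly one escape pair, with $v$ proportional to $(4,1-\epsilon_0,1-\epsilon_0)^t$. It is inward, since the derivative of the determinant there is
$$(\epsilon_0+3-b)(2\epsilon_0+2+b)<0 .$$
Thus $\Psi_a$ solves $(q,N_b)$ for every $q$ and almost all $a>0$.

For $b=5$ we have $\epsilon_0=0$, so $N_5$ is not even an $R_0$-matrix. For $b=6$ we have $\epsilon_0>0$. By Proposition 4.4, the zero set of $\Psi_a$ is then unbounded for every $q$ and every $a>0$.

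With $b=6$ and $q=(-1,1,1)^t$, inspection of the eight supports gives exactly two solutions, $(5,3,0)^t$ and $(5,0,3)^t$. Both have $z+w>0$ and principal minor $1$. Therefore $N_6$ has degree two, and none of its principal pivot transforms is semimonotone.

All matrices near $N_6$ also have degree two and satisfy Corollary 4.3(b). Indeed, escape pairs have $\epsilon=-v^tMv/v^tv$, so those of matrices converging to $N_6$ converge to the escape pair of $N_6$. They eventually have full support and are inward.

**Example 5.2.** Let
$$C=\begin{pmatrix}-1&3&-1\\-1&-1&3\\3&-1&-1\end{pmatrix},\qquad M=\begin{pmatrix}N_6&0\\-ee^t&C\end{pmatrix}.$$
The matrix $C$ has no escape pair. A support of size one gives a negative component of $u$. A support of size two has $p_J(x)=(x-1)^2+3$. Full support is impossible because the columns of $C+\epsilon I$ have sum $1+\epsilon$.

Consequently an escape pair $(\epsilon,(v',v''))$ of $M$ has $v'\ne0$. By Example 5.1, $\epsilon=\epsilon_0<1$ and $v'>0$. If some $v''_j$ were zero, the row of $C$ having the entry $3$ in column $j$ would give a negative component of $u$. So $v''>0$.

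The eigenvalues of $C$ are $1$ and a nonreal conjugate pair, so $\det(C+xI)>0$ for $x\geqq0$. It follows that $\det(M+xI)=\det(N_6+xI)\det(C+xI)$ has negative derivative at $\epsilon_0$. Thus $\Psi_a$ solves $(q,M)$ for every $q$ and almost all $a>0$.

Now apply Lemma-free pivoting to the same matrix: run Lemke's algorithm on $w=q+Mz+z_0d$, with any covering vector $d>0$. Order the indices $4,5,6$ cyclically, and choose $i$ among them whose successor $i'$ satisfies $d_{i'}\geqq d_i$. Let $q_i=-1$ and $q_j=0$ for $j\ne i$.

After the initial pivot, $z_i$ is the entering variable, and
$$z_0=\frac{1+z_i}{d_i},\qquad w_j=\frac{d_j}{d_i}+\Bigl(M_{ji}+\frac{d_j}{d_i}\Bigr)z_i\quad(j\ne i).$$
The only negative off-diagonal entry in column $i$ is $M_{i'i}=-1$. Hence no basic variable decreases, and the algorithm ends on a ray. No positive covering vector works for all $q$.

**Example 5.3.** Orientation also limits what $\Psi_a$ can do. Take
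$$M=\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad q=-e .$$
The only solution is $z=e$, and $M$ is a $Q$-matrix of degree $-1$. Since $D_z\Psi_a(1,e)=3M$ has negative determinant, (2.1) gives $\dot\lambda<0$ near $(1,e)$. No positively directed curve in $\lambda<1$ can converge to this point. To handle every $Q$-matrix, the map must be changed.

## 6. An expanded homotopy for arbitrary matrices

Define
$$\chi(s)=\begin{cases}0,&s\leqq0,\\ 10s^3-15s^4+6s^5,&0\leqq s\leqq1,\\ 1,&s\geqq1.\end{cases}$$
This function is $C^2$, takes values in $[0,1]$, and is positive for $s>0$. Let $\sigma$ be the function of period one that equals $\chi(4s-1)-\chi(4s-3)$ on $[0,1]$. It is $C^2$ with values in $[0,1]$, equals $0$ on $[0,\frac14]$, and equals $1$ on $[\frac12,\frac34]$.

Put $\sigma_i(s)=\sigma(4^{i-1}s)$. This way of reading digits comes from Schoenberg's space-filling curve [18]. Set
$$f(s,z)=\sum_{i=1}^n\Bigl[(z_i^-)^4+(w_i^-)^4+\sigma_i(s)z_i^2+(1-\sigma_i(s))w_i^2\Bigr].$$
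The function $f$ is nonnegative and convex in $z$. Both $f$ and $\nabla_zf$ are $C^2$ and semialgebraic on bounded boxes.

**LEMMA 6.1.** *If $f(s,z)=0$, then $z$ solves $(q,M)$. Conversely, if $z^*$ solves $(q,M)$ and $k$ is an integer, then $f(s^*,z^*)=0$ for some $s^*\in[k,k+1)$.*

*Proof.* The first assertion holds because $\sigma_i$ and $1-\sigma_i$ are nonnegative and not both zero.

For the second, let $\beta_i=1$ if $z_i^*=0$ and $\beta_i=0$ otherwise, and put $s^*=k+\sum_{j=1}^n2\beta_j4^{-j}$. The fractional part of $4^{i-1}s^*$ lies in $[\beta_i/2,\ \beta_i/2+1/6]$. Hence $\sigma_i(s^*)=\beta_i$, and every term of $f(s^*,z^*)$ vanishes. □

**LEMMA 6.2.** *Let $g$ be convex and differentiable, and suppose that $f(s^*,z^*)=0$ and $g(z^*)<s^*$. For $0\leqq\lambda<1$, the function*
$$\mathcal L(z)=\lambda f(s^*,z)+(1-\lambda)\bigl(g(z)-s^*\bigr)$$
*and its gradient have no common zero.*

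*Proof.* Since $\mathcal L$ is convex, a common zero would be a global minimizer with value zero. But $\mathcal L(z^*)<0$. □

The map $\Psi_a$ can be written as $\lambda H+(1-\lambda)\nabla h$, where
$$h(z)=\sum_{i=1}^n\Bigl(\tfrac14z_i^4-a_i^3z_i+\tfrac34a_i^4\Bigr).$$
The function $h$ is convex, has bounded sublevel sets, and has minimum $h(a)=0$. Fix $R>0$, let $\kappa(s)=\chi(s-R)$, and define
$$\Gamma_a(\lambda,s,z)=\lambda\begin{pmatrix}\kappa(s)f(s,z)\\ (1-\kappa(s))H(z)+\kappa(s)\nabla_zf(s,z)\end{pmatrix}+(1-\lambda)\begin{pmatrix}h(z)-s\\ \nabla h(z)\end{pmatrix}.$$
For $s\leqq R$ and $\lambda<1$, the equations $\Gamma_a=0$ reduce to $s=h(z)$ and $\Psi_a(\lambda,z)=0$.

**THEOREM 6.3.** *Let $M$, $q$, and $R>0$ be arbitrary. For almost all $a>0$ the map $\Gamma_a$ has a zero curve $\hat\gamma$ starting at $(0,0,a)$, with $D\Gamma_a$ of full rank along $\hat\gamma$ for $0\leqq\lambda<1$, and the following hold.*

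(a) *If $(q,M)$ is solvable, then $\hat\gamma$ has finite arc length and converges to a point $(1,\bar s,\bar z)$, where $\bar z$ solves $(q,M)$.*

(b) *If $(q,M)$ is not solvable, then $\hat\gamma$ is unbounded.*

(c) *If the zero curve $\gamma$ of $\Psi_a$ from $(0,a)$ lies in $\{h<R\}$, then $\hat\gamma=\{(\lambda,h(z),z):(\lambda,z)\in\gamma\}$.*

*Proof.* At $\lambda=0$ the only zero is $(s,z)=(0,a)$, and the Jacobian matrix with respect to $(s,z)$ is nonsingular there. Every zero with $\lambda=1$ gives a solution. This follows from Lemma 6.1 if $\kappa(s)>0$, and from $H(z)=0$ if $\kappa(s)=0$. At every zero with $0\leqq\lambda<1$, the first equation gives
$$0\leqq h(z)\leqq s.\tag{6.1}$$

We check transversality in the variables $(a,\lambda,s,z)$ at a zero with $0<\lambda<1$. The columns
$$\frac{\partial\Gamma_a}{\partial a_i}=3(1-\lambda)a_i^2\begin{pmatrix}a_i-z_i\\-I_{i\cdot}^t\end{pmatrix},\qquad i=1,\dots,n,$$
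span the orthogonal complement of the vector $(1,a-z)$. It remains to find one column that is not orthogonal to this vector.

If $s=0$, then $\partial\Gamma_a/\partial s=(-(1-\lambda),0)$ is such a column. Suppose that $s>0$. Because $\Gamma_a$ is affine in $\lambda$ and vanishes at the point,
$$\frac{\partial\Gamma_a}{\partial\lambda}=-\frac1\lambda\begin{pmatrix}h(z)-s\\ \nabla h(z)\end{pmatrix}.$$
Its inner product with $(1,a-z)$ is
$$\frac1\lambda\Bigl(s-h(z)-\nabla h(z)^t(a-z)\Bigr)\geqq\frac{s-h(a)}{\lambda}>0,$$
by convexity of $h$. Lemmas 2.1 and 2.2 now supply $\hat\gamma$ for almost all $a>0$.

Let $z^*$ be a solution. By Lemma 6.1 there is an $s^*>\max\{R+1,h(z^*)\}$ with $f(s^*,z^*)=0$. Since $\kappa(s^*)=1$, Lemma 6.2 with $g=h$ shows that $\Gamma_a$ has no zero with $s=s^*$ and $0\leqq\lambda<1$. The curve $\hat\gamma$ is connected and starts at $s=0$, so $s<s^*$ on all of it. By (6.1) it is bounded, and Lemma 2.2 gives (a).

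A bounded curve would produce a solution, again by Lemma 2.2. This gives (b).

Finally, in the region $s<R$, $0\leqq\lambda<1$, the zero set of $\Gamma_a$ is the graph of $s=h(z)$ over the zeros of $\Psi_a$ with $h<R$. Under the hypothesis of (c), the lift of $\gamma$ is therefore connected, open, and closed in the zero set of $\Gamma_a$ in $0\leqq\lambda<1$. It equals $\hat\gamma$. □

If agreement with $\Psi_a$ is not required, the exceptional starting points can be eliminated as well. For $a\in E^n$ define
$$\mathcal L_a(\lambda,s,z)=\lambda f(s,z)+(1-\lambda)\bigl(\tfrac12\|z-a\|_2^2-s\bigr),\qquad \Omega_a=\begin{pmatrix}\mathcal L_a\\ \nabla_z\mathcal L_a\end{pmatrix}.$$

**THEOREM 6.4.** *For every $M$, every $q$, and every $a\in E^n$, the matrix $D\Omega_a$ has full rank at all zeros with $0\leqq\lambda<1$. The zero curve starting at $(0,0,a)$ is bounded if and only if $(q,M)$ is solvable. In that case it has finite arc length and converges to a point $(1,\bar s,\bar z)$, where $\bar z$ solves $(q,M)$.*

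*Proof.* At a zero with $0\leqq\lambda<1$, the block $D_z\Omega_a$ has first row zero. Its remaining rows form the positive definite matrix $\lambda\nabla_z^2f+(1-\lambda)I$. So it suffices to show that $\partial\mathcal L_a/\partial\lambda$ or $\partial\mathcal L_a/\partial s$ is nonzero.

The equation $\mathcal L_a=0$ gives $\partial\mathcal L_a/\partial\lambda=f/(1-\lambda)$. If this vanishes, then $(s,z)$ minimizes the nonnegative function $f$. Hence $\partial f/\partial s=0$, and $\partial\mathcal L_a/\partial s=-(1-\lambda)\ne0$.

At $\lambda=0$ the only zero is $(s,z)=(0,a)$, and it is nonsingular. Thus Lemma 2.2 applies. Zeros with $\lambda=1$ have $f=0$ and give solutions, so a bounded curve has finite length and converges to a solution.

Conversely, let $z^*$ be a solution, and put $g(z)=\frac12\|z-a\|_2^2$. Use Lemma 6.1 to choose $s^*>g(z^*)$ with $f(s^*,z^*)=0$. By Lemma 6.2 the curve cannot meet $s=s^*$. Together with $\mathcal L_a=0$, this gives $0\leqq g(z)\leqq s<s^*$ along the curve, which is therefore bounded. □

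Both $\Gamma_a$ and $\Omega_a$ can be evaluated with $O(n^2)$ arithmetic operations and $n$ fractional parts. This does not make their curves cheap to follow. As $s$ crosses a unit interval, the weights pass through all $2^n$ complementary patterns, and $\sigma_n$ varies on the scale $4^{-n}$. The curves thus carry out an implicit enumeration. Since deciding solvability of an LCP is NP-complete [6], a polynomial bound for arbitrary data is not to be expected.

## 7. Conclusion

Strict semimonotonicity and a small starting point are both unnecessary for the convergence of $\Psi_a$. It is enough that each escape pair be inward or blocked by $q$. This condition includes the feasible problems of class $L$. It also includes problems whose zero sets are unbounded for every starting point, where no bound on the whole zero set could prove convergence. For almost every matrix, inwardness exactly characterizes forward boundedness. A necessary and sufficient condition for the single curve from $(0,a)$ to converge is not obtained here.

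The map $\Psi_a$ cannot solve every $Q$-matrix problem, but one further unknown overcomes this. The expanded homotopy follows the curve of $\Psi_a$ within a prescribed region and, from almost every positive starting point, reaches a solution whenever one exists. These are convergence results only. We give no bound on the number of tracking steps and no finite test for unsolvability, and the numerical behavior of the expanded maps remains to be studied.
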